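# A Sharp Worst-Case Analysis of Sinkhorn–Knopp Weights for Distributed Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity bound of Lim and Lee for distributed Q-learning contains the network factor $1/(1-\sigma_2(W))$, where $W$ is a doubly stochastic weight matrix. They name the Sinkhorn–Knopp algorithm as a way to build $W$, and note that they know no bound for its output. We determine the worst case. If the algorithm is applied to the adjacency matrix with self-loops of weight $\tau>0$, the largest network factor over connected graphs with $N$ agents is
$$(1+o(1))\max\left\{\frac{N^3}{16\tau},\ \frac{\tau N^2}{\pi^2}\right\},$$
uniformly in $\tau$. For $\tau=1$ and all large $N$, the unique worst graph is the balanced double star. On this graph, distributed Q-learning with any constant step-size can need $\Omega(N^3/((1-\gamma)\epsilon))$ samples, for discount factor $\gamma\ge1/2$ and accuracy $\epsilon\le1/4$. Self-loops that are a function of each agent's own degree cannot bring the worst-case network factor below order $N^{5/2}$. Self-loops that also use the neighbours' degrees attain the optimal order $N^2$.

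## 1 Introduction

In distributed Q-learning (Kar et al., 2013), agents with private rewards learn the optimal Q-function of the average reward. Each agent combines a local temporal-difference step with a weighted average of its neighbours' tables. Lim and Lee (2024) analyzed the constant step-size version. The network term of their sample complexity is
$$\tilde{\mathcal O}\left(\frac1\epsilon\,\frac{\sqrt{|\mathcal S||\mathcal A|}}{(1-\sigma_2(W))(1-\gamma)^4d_{\min}^3}\right),\tag{1}$$
where $\sigma_2(W)$ is the second largest singular value of $W$ and $d_{\min}$ is the smallest state-action probability.

The size of (1) therefore depends on how $W$ is built. Their Appendix B lists three constructions. Lazy Metropolis weights give a network factor of $O(N^2)$, and a semidefinite program gives the best factor for each graph. For the third, the Sinkhorn–Knopp algorithm, the factor is left open. We ask whether it also achieves $O(N^2)$, and how much can be gained by tuning its input. Our results are as follows.

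1. For self-loops of common weight $\tau$, we find the worst-case network factor with its leading constant (Theorem 3.5). It is asymptotic to $N^3/16$ at $\tau=1$, and to $N^{5/2}/(4\pi)$ at the best $\tau$. For $\tau=1$ and large $N$, we identify the worst graph exactly (Theorem 3.6).
2. The order $N^{5/2}$ is a barrier for all self-loop weights that are a function of the agent's own degree, even if the function is tuned to the graph. One exchange of degrees between neighbours removes the barrier (Theorems 4.1 and 4.2).
3. For constant step-sizes, $\gamma\ge1/2$ and $\epsilon\le1/4$, these losses occur in the learning algorithm itself (Theorem 5.1). A sharper proof of (1) cannot remove them.

**Related Works:**

Xiao and Boyd (2004) introduced the semidefinite program, and Olshevsky (2014) proved the quadratic bound for lazy Metropolis weights. General bounds in terms of the smallest positive weight $w$ have the form $O(N^2/w)$ (Nedić et al., 2009). For Sinkhorn–Knopp weights with $\tau=1$, these give only $O(N^4)$. Such weights are used in applications: Lagos et al. (2026) scale the signless Laplacian for consensus-based economic dispatch. The mixing rate of $W$ also enters newer networked Q-learning methods (Maity et al., 2026).

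The scaling theorem is due to Sinkhorn and Knopp (1967). Knight (2008) showed that $\sigma_2(W)^2$ governs the asymptotic speed of the scaling iteration. Kwok et al. (2019) analyze scaling under a spectral assumption on the input. He (2026) studies global convergence and compares spectral gaps under bounded rescaling. We know of no earlier sharp worst-case result over undirected graphs.

The closest results in spirit concern other weights. Fiedler (1973) showed that the path is the worst graph for equal edge weights. For simple random walk, Landau and Odlyzko (1981) proved a cubic bound on the relaxation time, and Aksoy et al. (2018) obtained the sharp value $(1+o(1))N^3/54$. We borrow the shortest-path argument of Landau and Odlyzko. The new difficulty is that every Sinkhorn–Knopp weight depends on the whole graph through a nonlinear system.

## 2 Preliminaries

### 2.1 Distributed Q-learning

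Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph on $N\ge2$ agents. Agent $i$ has neighbour set $\mathcal N_i$ and degree $n_i=|\mathcal N_i|$. The agents share a finite Markov decision process with states $\mathcal S$, joint actions $\mathcal A$ and discount factor $\gamma$. Agent $i$ sees only its own reward $r^i$. The target is the optimal Q-function $Q^*$ of the reward $\frac1N\sum_ir^i$.

After the transition $(s_k,a_k,s_k')$, agent $i$ sets
$$Q^i_{k+1}=\sum_jW_{ij}Q^j_k+\alpha\Big(r^i(s_k,a_k,s'_k)+\gamma\max_aQ^i_k(s_k',a)-Q^i_k(s_k,a_k)\Big)e_{s_k,a_k}.\tag{2}$$
Here $\alpha\in(0,1)$ is the step-size and $e_{s,a}$ is a coordinate vector.

**Assumption 2.1.** $W$ is symmetric and doubly stochastic. Its positive entries are exactly those on the diagonal and on the edges of $\mathcal G$.

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$ be the eigenvalues of $W$. The *network factor* is
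$$t(W):=\frac1{1-\sigma_2(W)}=\max\{t_+,t_-\},\qquad t_+:=\frac1{1-\lambda_2},\quad t_-:=\frac1{1+\lambda_N}.$$

### 2.2 Sinkhorn–Knopp weights

Let $A$ be the adjacency matrix. Choose self-loop weights $\tau_i>0$ and put $B=A+\operatorname{diag}(\tau_i)$. The Sinkhorn–Knopp algorithm alternately normalizes the rows and columns of $B$.

The matrix $B$ is symmetric and fully indecomposable. Hence the iteration converges to $W=XBX$, where $X=\operatorname{diag}(x_i)$ is the unique positive diagonal matrix that makes this product doubly stochastic (Sinkhorn and Knopp, 1967; Knight, 2008). The limit satisfies Assumption 2.1. By uniqueness, it is invariant under graph automorphisms that preserve the $\tau_i$. With $z_i:=\sqrt{W_{ii}}\in(0,1]$,
$$W_{ij}=x_ix_j=\frac{z_iz_j}{\sqrt{\tau_i\tau_j}},\qquad\{i,j\}\in\mathcal E.\tag{3}$$

### 2.3 Electrical network

For $f\in\mathbb R^N$ with mean $\bar f$, define
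$$\operatorname{Var}(f)=\sum_i(f_i-\bar f)^2,\qquad\operatorname{En}(f)=\sum_{\{i,j\}\in\mathcal E}W_{ij}(f_i-f_j)^2.$$
We call $\operatorname{En}(f)$ the energy. Then $t_+=\max\{\operatorname{Var}(f):\operatorname{En}(f)=1\}$. The *resistance* of an edge is $\rho_{ij}=1/W_{ij}$, and that of a path is the sum over its edges.

## 3 Spectral Analysis : uniform self-loop model

In this section $\tau_i=\tau$ for all $i$. Put
$$T:=\max\left\{\frac{N^3}{16\tau},\frac{\tau N^2}{\pi^2}\right\}\ \ge\ \frac{N^{5/2}}{4\pi}.$$

### 3.1 A bound for every graph

Let $D_i:=\sum_{j\in\mathcal N_i}z_j\le n_i$. Row $i$ of $W$ sums to $z_i^2+z_iD_i/\tau=1$. Therefore
$$\frac1{z_i}=z_i+\frac{D_i}\tau\le1+\frac{D_i}\tau,\qquad\rho_{ij}=\frac\tau{z_iz_j}\le\tau+n_i+n_j+\frac{D_iD_j}\tau.\tag{4}$$

**Proposition 3.1.** If $\mathcal G$ has maximum degree $\Delta$, then
$$t(W)\le\frac N4\left(\tau\operatorname{diam}(\mathcal G)+6N+\frac{3N\Delta}\tau\right).$$

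See Appendix C.1. The product $D_iD_j$ in (4) is what separates these weights from Metropolis weights, whose resistance is linear in the larger degree.

### 3.2 Analysis of Lower Bound

The *double star* $\mathrm{DS}(p,q)$, with $p+q=N$, has two adjacent centres carrying $p-1$ and $q-1$ leaves. It is *balanced* if $|p-q|\le1$.

**Lemma 3.2.** On $\mathrm{DS}(p,q)$ with $p,q\ge3$, we have $t_+\ge pq(p-2)(q-2)/(N\tau)$. On the path, we have $t_+\ge\tau N^2/\pi^2$.

Appendix C.2 contains the proof. Each centre is scaled down to make room for its leaves, and the edge between the centres suffers both reductions.

### 3.3 Analysis of Upper Bound

We compare an arbitrary graph with a one-dimensional system. A *string* has blocks with positive integer masses $m_0,\dots,m_\ell$ that sum to $N$. For $1\le j\le\ell$, junction $j$ lies between blocks $j-1$ and $j$. It has resistance $R_j>0$ and position $y_j=(m_0+\dots+m_{j-1})/N$. The *value* of the string is
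$$V:=\max\left\{\sum_jm_j(F_j-\bar F)^2:\ \sum_{j=1}^\ell\frac{(F_j-F_{j-1})^2}{R_j}\le1\right\},\qquad\bar F=\frac1N\sum_jm_jF_j.$$

**Lemma 3.3.** For every $\mathcal G$ and $\tau$, there is a string with $\sqrt{t_+}\le\sqrt V+O(N^{-1/8})\sqrt T$ and
$$R_j\le\tau+\frac{m_{j-1}m_j}\tau+e_j,\qquad e_j\ge0,\qquad\sum_je_j=O(N^{-5/4}T).\tag{5}$$

**Lemma 3.4.** Every string satisfies
$$V\le N\sum_jR_jy_j(1-y_j).\tag{6}$$
If (5) holds, then $V\le(1+O(N^{-1/4}))T$.

The two proofs, in Appendices C.3 and C.4, run as follows.

1. A neighbour that contributes much to $D_i$ is joined to $i$ by a small resistance, so it can be merged with $i$. After merging, every large resistance is paid for by the masses at its two ends, and no mass is counted twice.
2. Either every junction can be compared with a piece of a path, or two adjacent blocks hold over $82\%$ of the mass. Wirtinger's inequality handles the first case, and (6) handles the second.

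### 3.4 Final bound

**Theorem 3.5.** Uniformly in $\tau>0$, the maximum over connected graphs with $N$ vertices satisfies
$$\max_{\mathcal G}t(W)=\big(1+O(N^{-1/8})\big)\max\left\{\frac{N^3}{16\tau},\frac{\tau N^2}{\pi^2}\right\}.$$
In particular, $\inf_\tau\max_{\mathcal G}t(W)=(1+o(1))N^{5/2}/(4\pi)$, and $\tau=\pi\sqrt N/4$ attains this asymptotically.

This follows from Lemmas 3.2–3.4, because $t_-=O(N^{-1/2}T)$ by Lemma B.2. Thus no hybrid of stars and paths is asymptotically worse than both pure forms, even at the crossover. For the input $A+I$ we can say more.

**Theorem 3.6.** Let $\tau=1$. For all sufficiently large $N$, the balanced double star is the only connected graph, up to isomorphism, that maximizes $t(W)$. With $\Pi=\lfloor N^2/4\rfloor$,
$$\max_{\mathcal G}t(W)=\frac\Pi N\left(\Pi-\frac{3N}2+8+o(1)\right)=\frac{N^3}{16}-\frac{3N^2}8+O(N).$$

We prove this in Appendix C.5.

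## 4 Spectral Analysis : agent-specific self-loop model

We now let the self-loops differ. A natural rule is $\tau_i=\phi(n_i)$ for some positive function $\phi$. The signless Laplacian is the case $\phi(n)=n$.

**Theorem 4.1.** There is an absolute constant $c>0$ such that, for every $N\ge16$, some connected graph on $N$ vertices has the following property. For every positive function $\phi$, the choice $\tau_i=\phi(n_i)$ gives
$$t_+\ge c\max\left\{\frac{N^3}{1+\phi(2)},\ \phi(2)N^2\right\}\ge\frac c2N^{5/2}.$$

In particular, every $\phi$ that is fixed independently of $N$ has worst case $\Omega(N^3)$. The obstacle is that an agent of small degree cannot tell whether it lies on a long path or next to an agent of large degree. Its neighbours' degrees supply this information.

**Theorem 4.2.** Let $\tau_i=\max\{n_j:j\in\mathcal N_i\cup\{i\}\}$. On every connected graph, $t(W)\le4N^2$ and $\min_iW_{ii}\ge1/3$.

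Both proofs are in Appendix D. The order $N^2$ is optimal. On the path, every $W$ satisfying Assumption 2.1 has edge weights at most one, so $t_+\ge N^2/\pi^2$ by Lemma B.3.

## 5 Error Analysis : distributed Q-learning

To show that a large network factor slows down (2), it is enough to take one state and one joint action. Then $Q_k\in\mathbb R^N$ lists the agents' estimates, and we start from $Q_0=0$. The argument is the familiar bias calculation for decentralized gradient descent (Yuan et al., 2016; Koloskova et al., 2020).

**Theorem 5.1.** In this setting, let $\gamma\in[1/2,1)$ and $0<\epsilon\le1/4$.

(a) Suppose $W$ satisfies Assumption 2.1 and $t_+\ge2$. There are rewards in $[0,1]$ such that, for every $\alpha\in(0,1)$, the bound $\|Q_k-Q^*\mathbf1\|_\infty\le\epsilon$ requires
$$k\ge\frac{t_+}{8(1-\gamma)\epsilon}\ln\frac1{2(1-\gamma)\epsilon}.$$

(b) With the weights of Theorem 4.2, a step-size depending only on $N$ and $\epsilon$ reaches this accuracy on every connected graph, for all rewards in $[0,1]$, after
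$$O\left(\frac{N^2\ln N}{(1-\gamma)\epsilon}\ln\frac1{(1-\gamma)\epsilon}\right)$$
samples.

See Appendix E. Part (a), Lemma 3.2 and Theorem 4.1 give the following.

**Corollary 5.2.** For large $N$ and these ranges of $\gamma$ and $\epsilon$, the worst-case sample complexity of (2) with Sinkhorn–Knopp weights is $\Omega(N^3/((1-\gamma)\epsilon))$ for the input $A+I$. It is $\Omega(N^{5/2}/((1-\gamma)\epsilon))$ for every rule $\tau_i=\phi(n_i)$. Both bounds hold on instances with $|\mathcal S|=|\mathcal A|=d_{\min}=1$.

## 6 Discussion

| Weights | Worst-case $1/(1-\sigma_2(W))$ | Source |
|---|---|---|
| Lazy Metropolis | $O(N^2)$ | Olshevsky (2014) |
| SK, $\tau=1$ | $O(N^4)$ | smallest-weight bound |
| SK, $\tau=1$ | $N^3/16-3N^2/8+O(N)$ | Theorem 3.6 |
| SK, best common $\tau$ for given $N$ | $(1+o(1))N^{5/2}/(4\pi)$ | Theorem 3.5 |
| SK, best function of own degree | $\Theta(N^{5/2})$ | Theorems 3.5 and 4.1 |
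| SK, largest degree in the closed neighbourhood | $\Theta(N^2)$ | Theorem 4.2 |

*Table 1: SK abbreviates Sinkhorn–Knopp.*

The quadratic network factor that Lim and Lee obtain from Metropolis weights does not carry over to Sinkhorn–Knopp weights with a common self-loop. It does carry over to the rule of Theorem 4.2.

Their analysis also requires $\alpha\le\min_iW_{ii}$. For the input $A+I$, equation (4) gives $W_{ii}\ge N^{-2}$, and the centres of the balanced double star attain this order. Under the rule of Theorem 4.2, every $\alpha\le1/3$ meets this requirement.

When every agent has at least two actions, $1/d_{\min}\ge2^N$, and this outweighs any polynomial in $N$ in (1). The choice of weights matters most when many agents supply rewards and the joint action space is small. Sections 3 and 4 concern $W$ alone, so they apply to any consensus method.

## 7 Conclusion

We have found the asymptotic worst-case network factor of Sinkhorn–Knopp weights for every common self-loop weight, and the exact worst graph for unit self-loops and large $N$. The worst-case exponent is $3$ for unit self-loops, $5/2$ for the best function of an agent's own degree, and $2$ once the neighbours' degrees are used. We have not determined the smallest $N$ from which Theorem 3.6 holds, or the best constant in Theorem 4.1.

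## A Appendix : Notations

All implied constants are absolute, and $o(1)$ refers to $N\to\infty$. A *geodesic* is a path with the fewest edges between its endpoints. For a string, we write $\mu_j=m_j/N$.

## B Appendix : Technical details

**Lemma B.1.**

(i) If a path of resistance $R$ joins $i$ and $j$, then $(f_i-f_j)^2$ is at most $R$ times the energy of $f$ on that path.

(ii) $\operatorname{Var}(f)\le\frac N4(\max f-\min f)^2$. Hence $t_+\le NR/4$ if every two vertices are joined by a path of resistance at most $R$.

(iii) The degrees along a geodesic sum to at most $3N$.

*Proof.* Part (i) is the Cauchy–Schwarz inequality. For (ii), replace $\bar f$ by the midpoint of the range, which can only increase the sum, and apply (i). For (iii), a vertex has at most three neighbours on a geodesic. ∎

**Lemma B.2.** We always have $t_-\le1/(2\min_iW_{ii})$. In the uniform self-loop model, $t_-\le N^2(1+\frac1{2\tau})$.

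*Proof.* The first claim follows from the identity
$$J:=f^\top(I+W)f=\sum_{\{i,j\}\in\mathcal E}W_{ij}(f_i+f_j)^2+2\sum_iW_{ii}f_i^2.$$
For the second, fix $i$ and choose $j$ with $W_{ij}\ge1/N$. If $j=i$, then $f_i^2\le NJ/2$. Otherwise $\max\{W_{ii},W_{jj}\}\ge z_iz_j\ge\tau/N$. If $W_{ii}\ge\tau/N$, then $f_i^2\le NJ/(2\tau)$. If $W_{jj}\ge\tau/N$, then Cauchy–Schwarz applied to $f_i=(f_i+f_j)-f_j$ gives $f_i^2\le(N+\frac N{2\tau})J$. Summing over $i$ proves the claim. ∎

**Lemma B.3** (Fan et al., 1955). If $g(0)=g(N)=0$, then
$$\sum_{p=0}^{N-1}(g(p+1)-g(p))^2\ge4\sin^2\Big(\frac\pi{2N}\Big)\sum_{p=1}^{N-1}g(p)^2.$$
The same constant $4\sin^2(\pi/(2N))$ is the smallest positive Laplacian eigenvalue of the unweighted path on $N$ vertices.

## C Appendix : Uniform self-loop model

### C.1 Proof of Proposition 3.1

Sum (4) along a geodesic, using $D_iD_j\le\Delta n_i$ and Lemma B.1(iii). The resistance is at most $\tau\operatorname{diam}(\mathcal G)+6N+3N\Delta/\tau$. Lemma B.1(ii) now bounds $t_+$. The bound on $t_-$ in Lemma B.2 is smaller. ∎

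### C.2 Proof of Lemma 3.2

Let $u$ be the centre with $p-1$ leaves and $v$ the other centre. By symmetry, the leaf edges at $u$ have equal weight, which is at most $1/(p-1)$. Each of these leaves therefore has $z^2\ge(p-2)/(p-1)$, so $D_u\ge p-2$. Likewise $D_v\ge q-2$. By (4),
$$\rho_{uv}\ge D_uD_v/\tau\ge(p-2)(q-2)/\tau.$$
The indicator of $u$ and its leaves has variance $pq/N$ and energy $1/\rho_{uv}$. This proves the first claim.

On the path, all edge weights are at most $1/\tau$. Hence $1-\lambda_2\le4\sin^2(\pi/(2N))/\tau\le\pi^2/(\tau N^2)$. ∎

### C.3 Proof of Lemma 3.3

Choose $f$ with $\operatorname{En}(f)=1$ and $\operatorname{Var}(f)=t_+$. Let $P$ be a geodesic from a minimizer $v_0$ of $f$ to a maximizer. Put $\delta=N^{-1/4}$.

**Clusters.** A *hub* is a vertex of $P$ with degree at least $\delta N$. There are at most $3/\delta$ hubs. A *spoke* is an edge $\{i,j\}$ where $i$ is a hub and $z_j\ge\delta$. By (4), its resistance is at most $(\tau+n_i)/\delta$. The *clusters* are the connected components of the graph on $\mathcal V$ formed by the spokes.

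A family of vertex-disjoint paths uses at most two edges at each hub. If the paths consist of spokes, their total resistance is therefore at most
$$\sum_{\text{hubs }i}\frac{2(\tau+n_i)}\delta\le\rho_0:=6\tau N^{1/2}+6N^{5/4}=O(N^{-5/4}T).\tag{7}$$
The last step uses $T\ge\tau N^2/\pi^2$ and $T\ge N^{5/2}/(4\pi)$. In particular, $f$ varies by at most $\sqrt{\rho_0}$ on each cluster.

**Resistances.** Erase the loops in the sequence of clusters visited by $P$. This leaves distinct clusters $C_0,\dots,C_\ell$, where $C_0$ contains $v_0$ and $C_\ell$ contains the maximizer. It also leaves distinct edges $u_jv_j$ of $P$ with $u_j\in C_{j-1}$ and $v_j\in C_j$.

Join $v_{j-1}$ to $u_j$ by a path of spokes and append the edge $u_jv_j$. Let $R_j$ be the resistance of the resulting path, and let $F_j=f_{v_j}$. These paths are edge-disjoint, so Lemma B.1(i) gives $\sum_j(F_j-F_{j-1})^2/R_j\le1$.

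**Masses.** Define $\tilde f=F_j$ on $C_j$, and $\tilde f=\min\{f,F_\ell\}$ outside $C_0\cup\dots\cup C_\ell$. Then $\|f-\tilde f\|_\infty\le\sqrt{\rho_0}$, and the outside values lie in $[F_0,F_\ell]$.

The variance is convex in each coordinate. We can thus move the outside values, one at a time, to $F_0$ or $F_\ell$ without decreasing it. Assign each outside vertex to block $0$ or block $\ell$ accordingly. This gives masses $m_j\ge|C_j|$ that sum to $N$, and
$$\sqrt{t_+}\le\sqrt{\operatorname{Var}(\tilde f)}+\sqrt{N\rho_0}\le\sqrt V+O(N^{-1/8})\sqrt T.$$

**Verification of (5).** Every $w\in P\cap C_j$ satisfies
$$D_w\le m_j+\delta N.\tag{8}$$
Indeed, if $w$ is not a hub, then $D_w<\delta N$. If it is a hub, each neighbour either lies in $C_j$ or contributes less than $\delta$.

Write $u=u_j$ and $v=v_j$. Using (8) twice,
$$D_uD_v\le\min\{D_u,m_{j-1}\}D_v+\delta Nn_v\le m_{j-1}m_j+\delta N(n_u+n_v).$$
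By (4), the first inequality in (5) holds with $e_j$ equal to the resistance of the spoke path plus $(n_u+n_v)(1+\delta N/\tau)$. Finally, (7) and Lemma B.1(iii) give
$$\sum_je_j\le\rho_0+6N+\frac{6\delta N^2}\tau=O(N^{-5/4}T).\qquad∎$$

### C.4 Proof of Lemma 3.4

We may assume $\ell\ge1$, since otherwise $V=0$. Take a maximizer $F$ with $\bar F=0$. Put $G_j=\sum_{i<j}m_iF_i$, so that $G_0=G_{\ell+1}=0$. Summation by parts gives $V=-\sum_{j=1}^\ell G_j(F_j-F_{j-1})$. By Cauchy–Schwarz,
$$V^2\le\sum_jR_jG_j^2.\tag{9}$$

Let $g$ be the piecewise linear function on $[0,N]$ with $g(0)=g(N)=0$ and $g(Ny_j)=|G_j|$. Then
$$\sum_{p=0}^{N-1}(g(p+1)-g(p))^2\le\sum_{j=0}^\ell\frac{(G_{j+1}-G_j)^2}{m_j}=V.\tag{10}$$
Cauchy–Schwarz on each side of an integer $0<p<N$ gives $g(p)^2(\frac1p+\frac1{N-p})\le V$. Thus $G_j^2\le VNy_j(1-y_j)$, and (9) yields (6).

Now assume (5). By the definition of $T$,
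$$R_j\le\frac TN\beta_j+e_j,\qquad\beta_j:=\frac{\pi^2}N+16\mu_{j-1}\mu_j.$$
The terms $e_j$ contribute at most $\frac{VN}4\sum_je_j=O(N^{-1/4})TV$ to (9). It remains to prove
$$\sum_j\beta_jG_j^2\le(1+O(N^{-1/2}))NV.\tag{11}$$

**Case 1: $48\mu_{j-1}\mu_j\le\pi^2(\mu_{j-1}+\mu_j)$ for every $j$.** Put $M=m_{j-1}+m_j$ and $\omega_j=\max\{1,M/3\}$. We claim that
$$\frac{N\beta_j}{\pi^2}=1+\frac{16m_{j-1}m_j}{\pi^2N}\le\omega_j+\frac M{\sqrt N}\le\Big(1+\frac3{\sqrt N}\Big)\omega_j.$$
If $M\ge\sqrt N$, the fraction $16m_{j-1}m_j/(\pi^2N)$ is at most $M/3$ by the case assumption, and $1\le M/\sqrt N$. If $M<\sqrt N$, the fraction is at most $M^2/N\le M/\sqrt N$, and $1\le\omega_j$. This proves the claim.

Consider a block of mass $m$ on which $g$ has endpoint values $g_1,g_2\ge0$. The sum of $g^2$ over its interior integer points is at least
$$(g_1^2+g_2^2)\sum_{p=1}^{m-1}\frac{p^2}{m^2}\ge(g_1^2+g_2^2)\max\Big\{0,\frac m3-\frac12\Big\}.$$
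Adding the junction points gives $\sum_j\omega_jG_j^2\le\sum_pg(p)^2$. By Lemma B.3 and (10), this is at most $(1+O(N^{-2}))N^2V/\pi^2$. Hence (11) holds.

**Case 2: the inequality fails at some junction $j$.** Write $a=\mu_{j-1}$, $b=\mu_j$ and $c=1-a-b$. Then
$$\frac4{a+b}\le\frac1a+\frac1b<\frac{48}{\pi^2}<5.$$
It follows that $c<1-\pi^2/12<0.18$ and $a,b>1/4$. In particular, $a,b<3/4-c$. At junction $j$,
$$\beta_jy_j(1-y_j)\le4ab+O(1/N)\le(1-c)^2+O(1/N).$$

Every other junction $i$ has $y_i(1-y_i)\le c$. Of its two blocks, let $\mu$ be the normalized mass of the one farther from junction $j$, and $\mu'$ that of the nearer one.

- If the nearer block is $j-1$ or $j$, then $\beta_i\le(12-16c)\mu+\pi^2/N$. This happens at most twice.
- Otherwise $16\mu'\le16c<\pi^2$. Since $\mu\ge1/N$,
$$\beta_i=\frac{\pi^2}N+16\mu'\Big(\mu-\frac1N\Big)+\frac{16\mu'}N\le\pi^2\mu+\frac{16\mu'}N.$$

The masses $\mu$ sum to $c$, and the masses $\mu'$ sum to at most one. Therefore
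$$\sum_i\beta_iy_i(1-y_i)\le(1-c)^2+\max\{\pi^2,12-16c\}\,c^2+O(1/N)\le1+O(1/N).$$
The last step uses $(1+\pi^2)c<2$ and $(13-16c)c<2$ on $[0,0.18]$. Since $G_i^2\le VNy_i(1-y_i)$, we again obtain (11). ∎

### C.5 Proof of Theorem 3.6

Let $\tau=1$ and write $h_i=1/z_i$. By (4), $h_i=z_i+D_i\le n_i+1\le N$ and $\rho_{ij}=h_ih_j$.

Consider any sequence of maximizing graphs with $N\to\infty$. By Theorem 3.5 and Lemma B.2, $t(W)=t_+=(1+o(1))N^3/16$. We keep the function $f$ and the string of Appendix C.3, so $V\ge(1-o(1))N^3/16$.

**Step 1: a bridge splits the graph nearly in half.** The sum $\sum_j\mu_{j-1}\mu_j$ is at most the mass of the even blocks times that of the odd blocks, hence at most $1/4$. By (5), $\sum_jR_j\le(\frac14+o(1))N^2$. Substituting $y(1-y)=\frac14-(y-\frac12)^2$ in (6) then gives
$$\sum_jR_j=\big(\tfrac14+o(1)\big)N^2,\qquad\sum_jR_j\big(y_j-\tfrac12\big)^2=o(N^2).$$
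So for some $\xi=o(1)$, the junctions with $|y_j-\frac12|>\xi$ have total resistance $o(N^2)$.

Suppose that two or more junctions had $|y_j-\frac12|\le\xi$. Each would border a block lying between two of them, and such blocks have total normalized mass at most $2\xi$. By (5), these junctions would also have total resistance $o(N^2)$, which is impossible.

Hence a single junction $j$ has $R_j=(\frac14+o(1))N^2$, and (5) forces $\mu_{j-1},\mu_j\to\frac12$. Let $u=u_j$ and $v=v_j$. By (7), $h_uh_v=(\frac14+o(1))N^2$. By (8), each factor is at most $(\frac12+o(1))N$. Thus
$$h_u,h_v=\big(\tfrac12+o(1)\big)N.$$

Lemma B.1(ii) gives $\max f-\min f\ge(\frac12-o(1))N$. Paths of resistance $o(N^2)$ join the minimizer to $u$, and $v$ to the maximizer. So $f_v-f_u\ge(\frac12-o(1))N$, and the edge $uv$ carries energy $1-o(1)$.

If $\mathcal G-uv$ were connected, a geodesic from $u$ to $v$ in it would have resistance $O(N^2)$, by Lemma B.1(iii) and $h_i\le n_i+1\le N$. That geodesic would carry energy bounded away from zero, contradicting $\operatorname{En}(f)=1$. Hence $uv$ is a bridge.

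Let $U\ni u$ and $U'\ni v$ be its sides, with sizes $p$ and $q$. Since $p\ge h_u-1$ and $q\ge h_v-1$, both sizes are $(\frac12+o(1))N$.

**Step 2: a side that is not a star has a larger deficit.** Define the deficit
$$\Lambda=\sum_{i\in U\setminus\{u\}}\big(1-z_i\mathbb 1[i\in\mathcal N_u]\big),$$
and define $\Lambda'$ in the same way for $U'$. Then
$$h_u=p-1-\Lambda+z_u+z_v=p-1-\Lambda+O(1/N),\tag{12}$$
so $\Lambda=o(N)$.

If $U$ is a star centred at $u$, each leaf satisfies $z^2+zz_u=1$. This gives
$$z=1-\frac{z_u}2+\frac{z_u^2}8+O(N^{-4}),\qquad\Lambda=\frac12+o(1).\tag{13}$$

Otherwise some edge $ii'$ lies inside $U\setminus\{u\}$. Let $w$ be the total weight of all such edges. The row sums give $z_i^2,z_{i'}^2\ge1-w-z_u$. Hence $w\ge z_iz_{i'}\ge1-w-z_u$, so $w\ge\frac12-o(1)$. Using $1-z\ge(1-z^2)/2$ and the row sums again,
$$\Lambda\ge\frac12\sum_{i\in U\setminus\{u\}}(1-z_i^2)=\frac12\big(2w+1-z_u^2-z_uz_v\big)\ge1-o(1).\tag{14}$$

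**Step 3: both sides are stars.** Call $i\in U\setminus\{u\}$ *good* if $i\in\mathcal N_u$ and $z_i\ge\frac12$, and *bad* otherwise. The number $K$ of bad vertices is at most $2\Lambda$. Let $E_U$ be the energy of $f$ inside $U$. Every edge at a good vertex has resistance at most $2N$, so
$$\sum_{i\text{ good}}(f_i-f_u)^2\le2NE_U.$$

From a bad vertex, take a shortest path to the set consisting of $u$ and all vertices with a good neighbour. Every vertex before the last is bad and has no good neighbour, so it has $h\le K+1$. The values of $h$ along this geodesic sum to at most $4N$. Its resistance is therefore at most $4N(K+1)$.

If the last vertex is not $u$, it reaches $u$ through a good neighbour, with resistance at most $4N$. Each bad vertex thus satisfies $(f_i-f_u)^2\le4N(K+2)E_U$. Since $\Lambda\ge\frac12-o(1)$,
$$\sum_{i\in U}(f_i-f_u)^2=O(N\Lambda^2)E_U.$$
The same bound holds for $U'$.

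Put $L=\Lambda+\Lambda'=o(N)$, and let $E$ be the energy on $uv$. Subtract from $f$ the function that equals $f_u$ on $U$ and $f_v$ on $U'$. The triangle and Cauchy–Schwarz inequalities give
$$t_+\le\left(\sqrt{\tfrac{pq}Nh_uh_vE}+\sqrt{O(NL^2)(1-E)}\right)^2\le\frac{pq}Nh_uh_v+O(NL^2).$$
By (12) and $NL^2=o(N^2L)$,
$$t_+\le\frac{pq(p-1)(q-1)}N-\Big(\frac18+o(1)\Big)N^2L.\tag{15}$$

Now consider $\mathrm{DS}(p,q)$. Appendix C.2 gives $p-2\le h_u\le p+1$, and similarly for $v$, so (12) and (13) apply to it too. The indicator of one side shows that its $t_+$ is at least
$$\frac{pq(p-1)(q-1)}N-\Big(\frac18+o(1)\Big)N^2.$$
If a side of $\mathcal G$ were not a star, (13) and (14) would give $L\ge\frac32-o(1)$. Then (15) would contradict maximality. So $\mathcal G=\mathrm{DS}(p,q)$ for large $N$.

**Step 4: the double star is balanced.** Take any sequence of double stars with $p/N\to\frac12$. By (12) and (13), $h_u=p-\frac32+o(1)$, and so $(p-1)z_u=1+(1+o(1))/N$. Substituting the expansion (13) in $h_u=(p-1)z+z_u+z_v$ gives
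$$h_u=p-\frac32+\frac{-\frac12+\frac14+4+o(1)}N.$$
The same expansion holds for $h_v$, with $q$ in place of $p$. Hence
$$h_uh_v=pq-\frac{3N}2+6+o(1).$$

Vectors that are supported on one set of leaves and sum to zero are eigenvectors of $I-W$, with eigenvalue $\Theta(1/N)$. As $t_+$ has order $N^3$, it is attained on their orthogonal complement, where vectors are constant on each set of leaves. So $t_+$ is the value of the string with masses $(p-1,1,1,q-1)$ and resistances
$$R_1=\frac1{1-z_u^2-z_uz_v}=1+o(1),\qquad R_2=h_uh_v,\qquad R_3=1+o(1).$$

Put $R=R_1+R_2+R_3$. By (6), $t_+\le\frac{pq}N(R+o(1))$. Conversely, the function with increments $R_1,R_2,R_3$ has energy $R$. Its means on the two sides differ by $R-O(1/N)$, so its variance is at least $\frac{pq}N(R-O(1/N))^2$. Therefore
$$t_+=\frac{pq}N\big(R+o(1)\big)=\frac{pq}N\Big(pq-\frac{3N}2+8+o(1)\Big).$$
The balanced double star has $pq=\Pi$, and every other has $pq\le\Pi-1$. For large $N$, the balanced one is thus the only maximizer. ∎

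## D Appendix : Agent-specific self-loop model

### D.1 Proof of Theorem 4.1

Let $m=\lfloor N/8\rfloor$ and $l=N-2-4m\ge N/2-2$. Take adjacent vertices $u$ and $v$, and attach $m$ triangles to each. Add a path $w_0,\dots,w_{l-1}$ and join both of its ends to $u$. Every vertex other than $u$ and $v$ has degree two, and so has self-loop weight $\tau:=\phi(2)$.

By symmetry, the $2m$ triangle vertices at $u$ share a scaling factor $x$. The row of $u$ gives $xx_u\le1/(2m)$. The row of a triangle vertex gives $(1+\tau)x^2=1-xx_u\ge\frac12$. Hence $x_u^2\le(1+\tau)/(2m^2)$, and the same holds for $x_v^2$. The indicator of the side of $v$ gives
$$t_+\ge\frac{(2m+1)(N-2m-1)}N\cdot\frac{2m^2}{1+\tau}=\Omega\Big(\frac{N^3}{1+\tau}\Big).$$

Next let $f(w_j)=\sin(2\pi j/(l-1))$, with $f=0$ elsewhere. This function has mean zero and vanishes at both ends of the added path. By (3), the edges of that path have weight at most $1/\tau$. Thus
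$$\operatorname{En}(f)\le\frac4\tau\sin^2\Big(\frac\pi{l-1}\Big)\operatorname{Var}(f),$$
and $t_+=\Omega(\tau N^2)$.

The last inequality of the theorem follows by considering $\tau\le\sqrt N$ and $\tau>\sqrt N$ separately. ∎

### D.2 Proof of Theorem 4.2

For $j\in\mathcal N_i$, both $\tau_i$ and $\tau_j$ are at least $n_i$. By (3), $\sum_{j\in\mathcal N_i}W_{ij}\le z_i$, so $z_i^2+z_i\ge1$. It follows that $W_{ii}=z_i^2\ge(3-\sqrt5)/2>1/3$. Consequently,
$$\rho_{ij}\le3\sqrt{\tau_i\tau_j}\le\tfrac32(\tau_i+\tau_j).$$

The number $\tau_i$ is at most the size of the ball of radius two around $i$. A vertex lies in at most five such balls centred on a given geodesic. So the $\tau_i$ along a geodesic sum to at most $5N$, and its resistance is at most $15N$. Lemmas B.1 and B.2 give $t_+\le15N^2/4$ and $t_-\le3/2$. ∎

## E Appendix : Proof of Theorem 5.1

Put $\eta=\alpha(1-\gamma)<\frac12$, and let $r\in[0,1]^N$ be the reward vector, with mean $\bar r$. The update (2) becomes
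$$Q_{k+1}=(W-\eta I)Q_k+\alpha r,\qquad Q^*=\frac{\bar r}{1-\gamma}.$$

**(a)** Let $\theta=1/t_+\le\frac12$. Choose an eigenvector $\psi$ for $\lambda_2$ with $\|\psi\|_\infty=1$ and $\min_i\psi_i=-1$. Set $r=(\mathbf1+\psi)/2$. Solving the recursion along $\mathbf1$ and $\psi$ gives
$$\|Q_k-Q^*\mathbf1\|_\infty=\frac{(1-\eta)^k}{2(1-\gamma)}+\frac{\alpha\big(1-(1-\theta-\eta)^k\big)}{2(\theta+\eta)}.$$
Suppose this is at most $\epsilon$. The first term gives
$$0\le(1-\theta-\eta)^k\le(1-\eta)^k\le2(1-\gamma)\epsilon\le\tfrac14.$$
The second term then gives $3\alpha\le8\epsilon(\theta+\eta)\le8\epsilon\theta+\alpha$, so $\alpha\le4\epsilon\theta$. Finally, $e^{-2\eta k}\le(1-\eta)^k\le2(1-\gamma)\epsilon$ and $\eta\le4(1-\gamma)\epsilon\theta$. These give the stated bound on $k$.

**(b)** Take $\alpha=c_0\epsilon/(N^2\ln N)$, where the absolute constant $c_0$ is small enough that $\alpha\le1/(8N^2)$. By Theorem 4.2, $W-\eta I$ is nonnegative with row sums at most one. Its spectral norm on $\mathbf1^\perp$ is at most $1-1/(8N^2)$. Separating $r$ into $\bar r\mathbf1$ and $r-\bar r\mathbf1$ gives
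$$\|Q_k-Q^*\mathbf1\|_\infty\le\frac{e^{-\eta k}}{1-\gamma}+\alpha\sum_{j\ge0}\min\left\{1,\sqrt N\Big(1-\frac1{8N^2}\Big)^j\right\}.$$
The sum is $O(N^2\ln N)$, so the second term is at most $\epsilon/2$ for small $c_0$. The first term is at most $\epsilon/2$ once $k\ge\eta^{-1}\ln\frac2{(1-\gamma)\epsilon}$. ∎
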